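\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}[section]
\def\Pr{\mathbb{P}}
\newcommand{\bF}{\overline{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\noindent\textsc{Proof of #1.} }

\begin{document}

\begin{center}
{\bf WORST-CASE TAILS OF WEIGHTED LARGE RISKS\\ UNDER PAIRWISE CONDITIONS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent\textbf{Abstract.}
Asimit, Hashorva and Kortschak derive the one big jump property for weighted order statistics from conditions on pairs of risks. We determine how far such conditions can go. For three pairwise independent risks with a common decreasing or Log-Normal density on $(0,\infty)$, and constant non-increasing weights, we find the largest possible tail probability exactly at all sufficiently high thresholds. For any number of risks and non-negative random weights, we give a necessary and sufficient condition for the $r$-dimensional marginals of a conditionally iid model to force one big jump. In particular, $r$-wise independence forces it for the sum of $n$ identically distributed Weibull risks of shape $\beta<1$ if and only if $r>n^\beta$. For standard Log-Normal pairs with Gaussian correlation $\rho\in[0,1)$ and independent Beta weights, the critical portfolio size at threshold $t$ is $t^{1-\sqrt{(1+\rho)/2}}$ on the scale of powers of $t$.

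\noindent\textit{Keywords and phrases}: Large claims reinsurance; Makarov bound; Mitra--Resnick conditions; One big jump; Pairwise independence.
\end{quote}

\section{Introduction}

Let $X_1,\ldots,X_n$ be positive risks with order statistics $X_{1,n}\ge\cdots\ge X_{n,n}$. Given weights $C_1>0$ and $C_2,\ldots,C_n\ge0$, put $L(\bC)=\sum_{i=1}^nC_iX_{i,n}$. Asimit \textit{et al.} (2014), who also allow negative $C_2,\ldots,C_n$, give sufficient conditions for the one big jump property
\begin{equation}\label{obj}
\Pr(L(\bC)>t)\sim\Pr(C_1X_{1,n}>t),\quad t\to\infty.
\end{equation}
In the Gumbel case their dependence conditions are modelled on those of Mitra and Resnick (2009). With $a(\cdot)$ the auxiliary function of $X_1$ and $C^*=\max_iC_i$, they require
\begin{equation}\label{MR}
\Pr\big(C^*X_i>t,\,C^*X_j>xa(t)\big)+\Pr\big(C^*\min(X_i,X_j)>x_0a(t)\big)=o\big(\Pr(C_1X_1>t)\big)
\end{equation}
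for all $i\ne j$, all $x>0$ and some $x_0>0$. However large the portfolio, only two risks appear at a time. The same is true of the dependence conditions of Hashorva and Li (2014).

Condition \eqref{MR} is restrictive. With unit weights it fails even for independent Weibull risks, whose tail is $e^{-t^\beta}$ with $0<\beta<1$, because $a(t)=t^{1-\beta}/\beta$. Weibull tails are covered by the subexponential results of Geluk and Tang (2009) and Foss and Richards (2010), but these restrict the joint law of the whole portfolio. One may therefore ask whether a better condition on pairs would suffice, and where every such condition must stop. To answer this, one has to make the tail of $L(\bC)$ as large as possible while keeping the bivariate marginals fixed.

When only univariate marginals are fixed, the largest tail of a sum was found by Makarov (1981) and R\"uschendorf (1982) for two risks, and by Wang \textit{et al.} (2013) for any number of risks with a common monotone density. Much less is known when all pairs are fixed. Embrechts and Puccetti (2010) give bounds for overlapping marginals, and Ramachandra and Natarajan (2020) give tight bounds for pairwise independent Bernoulli variables. Gladkov \textit{et al.} (2020) study the underlying linear programme in general, with explicit solutions for some continuous costs and uniform marginals. The preprint arXiv:2612.45625 bounds Expected Shortfall for given pairs under log-concavity. We know of no earlier exact formula for the largest tail of a sum of three pairwise independent risks with an unbounded continuous law.

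Our first result, Theorem~\ref{T1}, is such a formula. It holds at high thresholds, for constant non-increasing weights and a class of densities that includes the decreasing and the Log-Normal ones. For the sum of three Weibull risks, it shows that the worst-case ratio to the marginal tail tends to $3$, $12$ or $\infty$ according as $\beta$ is below, at or above $\log2/\log3$. For general $n$ and random weights we do not obtain an exact formula. Instead, for the marginals of a conditionally iid model, Theorem~\ref{T2} identifies the worst error in \eqref{obj} up to constant factors, which is enough for a necessary and sufficient condition.

The main results are stated in Section~\ref{main}. Section~\ref{appl} applies them to Log-Normal risks and reinsurance default, and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

We begin with three risks and constant weights $\bc=(1,c_2,c_3)$, where
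\[
1\ge c_2\ge c_3\ge0,\qquad c_2>0,\qquad s:=c_2+c_3,\qquad\kappa:=c_3/c_2 .
\]
The risks have a common distribution function (df) $F$ on $(0,\infty)$, with a continuous positive density $f$ and median $m_0$. We write $\bF=1-F$. For sharpness we use the following condition.

\medskip
\noindent\textbf{Condition S.} There is $z_0\in[0,m_0)$ such that $f$ is strictly decreasing on $(z_0,\infty)$, and for every $b>z_0$ the set
\[
\big\{z\in(0,b):f(z)<\kappa f\big(b+\kappa(b-z)\big)\big\}
\]
is an interval $(0,\zeta(b))$, with $\zeta(b)=0$ if the set is empty.

\medskip
Necessarily $\zeta(b)\le z_0$. Strictly decreasing densities satisfy Condition S with $z_0=0$. These include the Exponential, Lomax and heavy-tailed Weibull densities. Log-Normal densities are treated in Section~\ref{appl}.

\begin{theorem}\label{T1}
Put $u=u(x)=\bF(x)$, $v=v(x)=\bF\big((t-x)/s\big)$ and
\begin{equation}\label{M}
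M(t)=\int_{t/(1+s)}^\infty\min\{6v-6u,\;1+4v-6u,\;3-4u\}\,dF(x).
\end{equation}
\begin{enumerate}
\item[i)] If $X_1,X_2,X_3$ are pairwise independent with df $F$ and $t\ge(1+s)m_0$, then $\Pr(L(\bc)\ge t)\le M(t)$.
\item[ii)] If Condition S holds, then for every sufficiently large $t$ there are exchangeable, pairwise independent $X_1,X_2,X_3$ with df $F$ such that $\Pr(L(\bc)\ge t)=M(t)$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{C1}
Let $\bF(t)=e^{-t^\beta}$ with $0<\beta<1$, and let $\bc=(1,1,1)$. Then
\[
M(t)\sim3\bF(t)+9\bF(t/3)^2,\quad t\to\infty.
\]
Hence $M(t)/\bF(t)$ tends to $3$, $12$ or $\infty$ according as $\beta$ is smaller than, equal to or larger than $\log2/\log3$.
\end{cor}

\noindent\textbf{Remark 1:} a) The extremal law in Theorem~\ref{T1} is constructed explicitly, and it depends on $t$.\\
b) As $s\downarrow0$, formula \eqref{M} tends to $3\bF(t)-2\bF(t)^2$. This is the tight bound for the union of three pairwise independent events of probability $\bF(t)\le1/2$; see Ramachandra and Natarajan (2020).

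\medskip
We now allow any $n\ge3$ and random weights. By a \textit{conditionally iid model} we mean the following: $\bC$ is a function of a random element $\Theta$, and given $\Theta$ the risks $X_1,\ldots,X_n$ are iid with df $F_\Theta$. The weights may be unbounded and may depend on the risks through $\Theta$. We assume that $\Pr(C_1X_1>t)>0$ for all $t$.

Fix $2\le r<n$. A vector $\mathbf Y=(Y_1,\ldots,Y_n)$, defined jointly with $\bC$, is an \textit{$r$-copy} of the model if
\[
(\bC,Y_{i_1},\ldots,Y_{i_r})\stackrel d=(\bC,X_1,\ldots,X_r)\quad\text{for all distinct }i_1,\ldots,i_r.
\]
For such a vector, the difference between the two sides of \eqref{obj} is
\[
e_{\mathbf Y}(t)=\Pr\Big(C_1Y_{1,n}\le t<\sum_{i=1}^nC_iY_{i,n}\Big).
\]
We compare it with the same quantity for the first $r$ risks of the model, after merging the last weights. Put $\widehat C_i=C_i$ for $i<r$, $\widehat C_r=C_r+\cdots+C_n$, and
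\[
D_r(t)=\Pr\Big(C_1X_{1,r}\le t<\sum_{i=1}^r\widehat C_iX_{i,r}\Big).
\]

\begin{theorem}\label{T2}
There is a constant $\varepsilon_{n,r}>0$, with $\varepsilon_{n,2}\ge1/(2n^3)$, such that the following holds in every conditionally iid model.
\begin{enumerate}
\item[i)] Every $r$-copy satisfies $e_{\mathbf Y}(t)\le\binom nrD_r(t)$ for all $t$.
\item[ii)] Some $r$-copy satisfies $e_{\mathbf Y}(t)\ge\varepsilon_{n,r}D_r(t)$ for all $t$. It is independent of $\bC$ if $F_\Theta$ is.
\end{enumerate}
Consequently, \eqref{obj} holds for all $r$-copies if and only if
\begin{equation}\label{crit}
D_r(t)=o\big(\Pr(C_1X_1>t)\big),\quad t\to\infty.
\end{equation}
\end{theorem}

\noindent\textbf{Remark 2:} Suppose that some hypothesis on the laws of the vectors $(\bC,X_i,X_j)$ is sufficient for \eqref{obj}. If a conditionally iid model satisfies it, then so do all its $2$-copies, and therefore \eqref{crit} holds with $r=2$. Thus, for these models, \eqref{crit} is the weakest possible pairwise condition.

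\medskip
For Weibull risks the criterion can be evaluated. Risks are \textit{$r$-wise independent} if any $r$ of them are independent.

\begin{theorem}\label{T3}
Let $\bC$ be bounded and let $C_1$ have upper endpoint $1$. Denote by $w_j$ the upper endpoint of $\widehat C_1+\cdots+\widehat C_j$, and put
\[
K=\max_{2\le j\le r}w_j^\beta/j,\qquad 0<\beta<1.
\]
Consider portfolios of $n$ risks that are $r$-wise independent, are jointly independent of $\bC$, and have tail $\bF(t)=e^{-t^\beta}$.
\begin{enumerate}
\item[i)] If $K<1$, then every such portfolio satisfies \eqref{obj}, and $\Pr(L(\bC)>t)\sim n\Pr(C_1X_1>t)$.
\item[ii)] If $K>1$, then some such portfolio has $\log\Pr(L(\bC)>t)\sim-t^\beta/K$, so that \eqref{obj} fails.
\item[iii)] If $K=1$ and $\bC$ is constant, then \eqref{obj} fails for some such portfolio.
\end{enumerate}
In particular, $r$-wise independence forces \eqref{obj} for the sum $X_1+\cdots+X_n$ if and only if $r>n^\beta$.
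\end{theorem}

\noindent\textbf{Remark 3:} For sums of pairwise independent Weibull risks, \eqref{MR} covers no value of $\beta$. The best pairwise condition covers exactly $\beta<\log2/\log n$.

\section{Applications}\label{appl}

We first check that every Log-Normal density satisfies Condition S, with $z_0$ its mode. The mode lies below the median, and we may assume $\kappa>0$. After rescaling, $z_0=1$ and $f(x)$ is proportional to $\exp\{-\log^2x/(2\sigma^2)\}$. Let $z<1<b$ and $y=b+\kappa(b-z)$. Then $f(z)<\kappa f(y)$ is equivalent to
\[
g(z):=\log^2y-\log^2z<2\sigma^2\log\kappa .
\]
The right-hand side is not positive. Wherever $g(z)\le0$ we have $g'(z)=2|\log z|/z-2\kappa(\log y)/y>0$. Hence $g$ cannot fall below the level $2\sigma^2\log\kappa$ after reaching it, and Condition S follows.

Theorem~\ref{T1} therefore gives the exact worst-case Value-at-Risk at high levels for three pairwise independent Log-Normal risks with a common df, and likewise for any $F$ satisfying Condition S. With $\VaR_p(Z)=\sup\{t:\Pr(Z\ge t)\ge1-p\}$, the supremum of $\VaR_p(L(\bc))$ over these portfolios equals $\sup\{t:M(t)\ge1-p\}$ for all $p$ close to $1$.

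Next, consider the reinsurance default problem of Asimit \textit{et al.} (2014). A reinsurer covers the $k$ largest of $n$ claims and leaves a proportion $C_i$ of the $i$th largest unpaid. Let $2\le k<n$, let $C_1,\ldots,C_k$ be iid Beta variables independent of the claims, and let $C_i=0$ for $i>k$. For pairwise independent Weibull claims, Theorem~\ref{T3} applies with $K=k^\beta/2$. If $k<2^{1/\beta}$, the approximation $\VaR_p(L(\bC))\sim\VaR_p(C_1X_1)$ is always valid. If $k>2^{1/\beta}$, some pairwise independent portfolio has
\[
\VaR_p(L(\bC))\sim k\,2^{-1/\beta}\,\VaR_p(C_1X_1),\quad p\uparrow1.
\]
For $\beta=1/2$ and $k=8$, the approximation can thus give only half of the true value.

For Log-Normal claims with Gaussian correlation $\rho$, Asimit \textit{et al.} (2014) use the constant
\[
\eta=\max_\theta\min\big\{\sin\theta,\ \rho\sin\theta+\sqrt{1-\rho^2}\cos\theta\big\}=\sqrt{(1+\rho)/2}.
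\]
For a fixed portfolio, all that matters is that $\eta<1$. The value of $\eta$ turns out to determine how large the portfolio may be.

\begin{theorem}\label{T4}
Let $\rho\in[0,1)$, $\alpha>0$ and $n=\lceil t^\alpha\rceil$. Consider portfolios in which every pair $(\log X_i,\log X_j)$, $i\neq j$, is standard bivariate Gaussian with correlation $\rho$. Let $C_1,\ldots,C_n$ be iid with a fixed Beta law and independent of the risks.
\begin{enumerate}
\item[i)] If $\alpha<1-\eta$, then $\Pr(L(\bC)>t)\sim n\Pr(C_1X_1>t)$, uniformly over all such portfolios.
\item[ii)] If $\alpha>1-\eta$, there is one such portfolio for each $n$ for which the ratio of these two quantities grows faster than every power of $t$.
\end{enumerate}
\end{theorem}

\section{Further Results and Proofs}\label{proofs}

Three lemmas precede the proofs of the theorems. The first two use the notation of Theorem~\ref{T1}. Fix $t\ge(1+s)m_0$ and put
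\[
m(x)=(t-x)/s,\qquad x_*=t/(1+s),\qquad T_0=t-sm_0\ge x_* .
\]
The function $m$ decreases and $m(x_*)=x_*$. The function $2v-1$ increases from $0$ at $T_0$ to $1$ at $t$, so there is a unique $T_1\in(T_0,t)$ with $2v(T_1)-1=u(T_1)$. The minimum in \eqref{M} is attained by its first, second and third term on $(x_*,T_0)$, $[T_0,T_1)$ and $[T_1,\infty)$, respectively.

Let $x$ be an entry of a triple of distinct positive numbers. Among the other two entries, let $j$ be the number that exceed $x$ and $k$ the number in $[m(x),x)$. The \textit{score} of $x$ is
\[
k\quad\text{if }x<T_0,\qquad\frac{1+2k-j}3\quad\text{if }T_0\le x<T_1,\qquad1-\frac{2j}3\quad\text{if }x\ge T_1.
\]

\begin{lem}\label{score}
Let $x>y>z>0$ and $L=x+c_2y+c_3z$. The sum of the three scores is at least $\mathbf 1(L\ge t)$. Equality holds in each of the following cases:
\begin{enumerate}
\item[(a)] $x<T_0$ and $y<m(x)$;
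\item[(b)] $L\ge t$, $x<T_1$ and $z<m(x)$;
\item[(c)] $L\ge t$, $y<T_1\le x$ and $z<m(y)$;
\item[(d)] $y\ge T_1$ and $z\ge T_0$.
\end{enumerate}
\end{lem}

\proofof{Lemma \ref{score}}
The entry $x$ has $j=0$, so its score is non-negative. If $L\ge t$, then $x+sy\ge t$, so $x$ has $k\ge1$ and its score is at least $1$. The entry $y$ has $j=1$, and its score is $k$, $2k/3$ or $1/3$. The entry $z$ scores $0$ if $z<T_0$ and $-1/3$ otherwise. In the latter case $m(y)<x_*\le z$, so $y$ has $k=1$ and scores at least $1/3$. This proves the inequality.

In case (a) we have $L<t$ and all scores vanish. In cases (b) and (c) we have $z<\min\{y,m(y)\}\le x_*$, and the scores are $1,0,0$. In case (d) we have $L\ge(1+s)T_0\ge t$, and the scores are $1,1/3,-1/3$. \QED

A triple is called \textit{tight} if its decreasing rearrangement satisfies one of (a)--(d).

For a finite measure $\tau$ on $(0,\infty)^3$, let $\partial\tau$ be the sum of its six images under the maps $(x_1,x_2,x_3)\mapsto(x_i,x_j)$, $i\ne j$. If $\partial\tau$ has density $\ell$ with respect to $F\otimes F$, we call the symmetric function $\ell$ the \textit{load} of $\tau$. Statements about loads are understood almost everywhere.

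The next two lemmas use the decomposition of Hoeffding (1948). Lemma~\ref{complete} is a simple instance of an existence result of Gladkov \textit{et al.} (2020, Theorem 3.10), proved here with the constant we need.

\begin{lem}\label{complete}
Let $B$ be an interval with $F(B)>0$, and let $\ell:B^2\to[0,1/4]$ be symmetric and measurable. Then some measure on $B^3$ has load $1-\ell$ on $B^2$.
\end{lem}

\proofof{Lemma \ref{complete}}
Put $h=1-\ell$. Let $h_1(x)$ be the mean of $h(x,\cdot)$ and $h_0$ the mean of $h_1$, both under $F$ conditioned on $B$. The function
\[
H(x,y,z)=h(x,y)+h(x,z)+h(y,z)-h_1(x)-h_1(y)-h_1(z)+h_0
\]
is symmetric, is at least $9/4-3+3/4=0$, and has mean $h(x,y)$ in $z$. Take the measure $H\,dF^{\otimes3}/(6F(B))$ on $B^3$. \QED

\begin{lem}\label{copula}
For $2\le r<n$ there are probability measures $\mu,Q$ on $[0,1]^n$ and a constant $\varepsilon_{n,r}>0$, with $\varepsilon_{n,2}\ge1/(2n^3)$, such that:
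\begin{enumerate}
\item[i)] under $\mu$, any $r$ coordinates are independent and uniform;
\item[ii)] under $Q$, the first $r$ coordinates are independent and uniform, and all other coordinates lie between their minimum and their maximum;
\item[iii)] $\mu\ge\varepsilon_{n,r}Q$.
\end{enumerate}
\end{lem}

\proofof{Lemma \ref{copula}}
Choose an $n\times r$ matrix $W$ whose rows are probability vectors, whose first $r$ rows form the identity, and whose $r\times r$ minors are all non-zero. This can be done row by row, since each new row need only avoid finitely many hyperplanes through the origin. Let $Q$ be the law of $WV$, with $V$ uniform on $[0,1]^r$. Then ii) holds.

Let $B\ge1$ be the largest reciprocal of the absolute values of these minors. For $|I|\le r$, the marginal of $Q$ on the coordinates in $I$ has a density $h_I\le B$, where $h_\emptyset=1$. Put
\[
g_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}h_I,\qquad H=\sum_{|J|\le r}g_J,\qquad\frac1{\varepsilon_{n,r}}=B\sum_{j=0}^r\binom nj2^j .
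\]
Each $g_J$ integrates to zero in each variable indexed by $J$, and $\sum_{J\subseteq I}g_J=h_I$. Hence $H\,d\mathbf u$ and $Q$ have the same $r$-dimensional marginals. Since $|H|\le1/\varepsilon_{n,r}$, the measure
\[
\mu=(1-\varepsilon_{n,r}H)\,d\mathbf u+\varepsilon_{n,r}Q
\]
satisfies i) and iii). For $r=2$ use the rows $\big(1-\frac j{n-1},\frac j{n-1}\big)$, $0\le j<n$, suitably ordered. Then $B=n-1$ and $1/\varepsilon_{n,2}=(n-1)(2n^2+1)\le2n^3$. \QED

\proofof{Theorem \ref{T1}}
i) Ties have probability zero. By pairwise independence, given $X_i=x$ the counts $j$ and $k$ of this entry have means $2u$ and $2\max(v-u,0)$. Three times its conditional mean score is therefore $6\max(v-u,0)$, $1+4v-6u$ or $3-4u$ in the three respective ranges of $x$. Thus the total score has mean $M(t)$, and Lemma~\ref{score} gives the bound.

ii) It suffices to construct a measure $\tau$ that is concentrated on tight triples and has load $1$. The sum of the six coordinate permutations of $\tau$ is then an exchangeable law with bivariate marginals $F\otimes F$, and it gives equality in i). We build $\tau=\tau_1+\cdots+\tau_5$ and write $\ell_i$ for the load of $\tau_i$. Steps 1--3 fill all pairs with both entries above a fixed level $A$. Step 4 fills the pairs with one entry above $A$, and Step 5 fills the rest.

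Fix $z_0<m_1<m_2<m_0$ and write $y_b(z)=b+\kappa(b-z)$, so that
\[
c_2y_b(z)+c_3z=sb,\qquad b\le y_b(z)\le2b,\qquad 0\le z\le b.
\]
The function $f(z)-\kappa f(y_{m_1}(z))$ is positive on $(z_0,m_1)$. Write the measure with this density on $(z_0,m_1)$ as $\theta\pi$, where $\theta>0$ and $\pi$ is a probability measure. Fix $A>2m_0$ with $\bF(A)\le\theta/16$. None of these choices depends on $t$.

Put $p=\bF(T_1)$ and $T_2=t-sm_1$. Take $t$ so large that
\begin{gather}
x_*>A,\qquad t-sA>\max\{2A,\ t/(1+c_2)\},\label{big1}\\
2p\le1-2F(m_2),\qquad5f(T_0)\le f(m_0),\qquad f(x_*)+\frac{\bF(T_2)}{m_2-m_1}\le\frac{f(A)}8.\label{big2}
\end{gather}
Then $m(x)>A$ for $x\le A$. Since $1-2F(m(T_1))=p$, we also have $m(T_1)>m_2$ and $T_1<T_2$. Define
\[
b(x)=\begin{cases}m(x),&x\le T_2,\\ m_1+(m_2-m_1)\bF(x)/\bF(T_2),&x>T_2,\end{cases}
\qquad\Delta(x)=1-2F(b(x)).
\]
Thus $b(x)\ge\max\{m(x),m_1\}$ for all $x$, and $b(x)\le m_0$ exactly when $x\ge T_0$.

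\medskip
\textit{Step 1.} Given the largest entry $x$, we match the other two entries in opposite order around $b(x)$, as in the two-risk problem of Makarov and R\"uschendorf. Let $\tau_1$ be the image under $(x,z)\mapsto(x,y,z)$, with $y=y_{b(x)}(z)$, of the measure
\[
\min\{f(z),\kappa f(y)\}\,\mathbf 1\big(0<z<b(x),\ y<x\big)\,dz\,dF(x).
\]
Its triples have $x>x_*>A$ and $L=x+sb(x)\ge t$. If $x<T_1$, they satisfy (b). If $x\ge T_0$, then $y\le2m_0<A$. Hence the triples with $x\ge T_1$ satisfy (c), and $\ell_1=0$ on $[T_0,\infty)^2$. We claim that:
\begin{enumerate}
\item[(P1)] for $a>A$ we have $\ell_1(a,\cdot)\le1$ and $(1-\ell_1(a,w))\,dF(w)\ge\theta\pi(dw)$;
\item[(P2)] $\ell_1\le1/8$ on $(0,A]^2$;
\item[(P3)] if $b(x)<y<x$ and $\ell_1(x,y)<1$, then $x+c_2y+c_3z\ge t$ for all $z\ge\zeta(b(x))$;
\item[(P4)] if $b(x)<A$ and $z<\zeta(b(x))$, then $\ell_1(x,z)=1$.
\end{enumerate}
If $\kappa=0$, then $\tau_1=0$ and $\zeta=0$, and the claims are immediate. Let $\kappa>0$. By a change of variables, the pairs $(x,y)$ and $(x,z)$ receive the respective loads
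\begin{equation}\label{l1}
\min\Big\{1,\frac{f(z)}{\kappa f(y)}\Big\}\qquad\text{and}\qquad\min\Big\{1,\frac{\kappa f(y)}{f(z)}\Big\}.
\end{equation}
For the triples with $x\le T_2$ we have $x=t-c_2y-c_3z$, and the pair $(y,z)$ receives the load
\begin{equation}\label{l2}
\min\Big\{\frac{c_2f(x)}{f(y)},\frac{c_3f(x)}{f(z)}\Big\}\le1 .
\end{equation}
The triples with $x>T_2$ have $m_1<y<A$. The image of $F$ on $(T_2,\infty)$ under $b$ has density $\bF(T_2)/(m_2-m_1)$, and $\partial y_b(z)/\partial b\ge1$. These triples therefore give $(y,z)$ a load of at most $\bF(T_2)/((m_2-m_1)f(A))$. For $y\le A$, the load \eqref{l2} is at most $f(x_*)/f(A)$. Now \eqref{big2} gives (P2).

A pair $a>w$ with $a>A$ can occur in a triple of $\tau_1$ in three ways:
\begin{itemize}
\item as $(x,y)$, which requires $w>b(a)$;
\item as $(x,z)$, which requires $w<b(a)$ and $y_{b(a)}(w)<a$;
\item as $(y,z)$, which requires $a<x\le T_2$. Then $w<m(x)<m(a)=b(a)$, and $t>a+c_2a+c_3w$, that is, $y_{b(a)}(w)>a$.
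\end{itemize}
These possibilities exclude one another, so $\ell_1(a,w)\le1$. Suppose that $z_0<w<m_1$. The first way is then impossible. In the other two, \eqref{l1} and \eqref{l2} give $\ell_1(a,w)f(w)\le\kappa f(y_{m_1}(w))$. Here we use $b(a)\ge m_1$ in the second way, and $c_3\le\kappa$ and $x>A>y_{m_1}(w)$ in the third. This proves (P1).

By Condition S, the first load in \eqref{l1} equals $1$ for $b<y<\min\{x,y_b(\zeta(b))\}$, where $b=b(x)$. Under the assumptions of (P3) we thus have $y\ge y_b(\zeta(b))$, so $c_2y+c_3z\ge sb\ge t-x$. Under those of (P4) we have $x>t-sA>2A>y_b(z)$, and the second load in \eqref{l1} equals $1$.

\medskip
\textit{Step 2.} We construct $\tau_2$ on triples of type (d), such that $\ell_2\le1$, $\ell_2=1$ on $[T_1,\infty)^2$, and $q(x):=\int\ell_2(x,y)\,dF(y)$ satisfies
\begin{equation}\label{q}
q=0\ \text{ on }(0,T_0),\qquad q=\Delta\ \text{ on }[T_0,T_1),\qquad q\le\Delta\ \text{ on }[T_1,\infty).
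\end{equation}
Use the coordinate $\xi=(F(x)-F(T_1))/p$. It maps $[T_0,T_1)$ onto an interval $[-\delta,0)$ and $[T_1,\infty)$ onto $[0,1)$, and $dF=p\,d\xi$. Put $\lambda(\xi)=\Delta(x)/p$, so that $\lambda(-\delta)=0$ and $\lambda(0)=1$. For $T_0<x<T_2$,
\[
\lambda'(\xi)=\frac{2f(m(x))}{sf(x)}\ge\frac{f(m_0)}{f(T_0)}\ge5,
\]
while $\lambda\ge2$ for $x>T_2$ by \eqref{big2}. Consequently,
\[
\delta\le1/5,\qquad 0\le\lambda(\xi)\le1+\xi\ \text{ on }[-\delta,0),\qquad\lambda(\xi)\ge1+\xi\ \text{ on }[0,1).
\]
Consider the measure
\[
\frac{p^2\lambda(\xi)}{2(1+\xi)^2}\,d\xi\,d\xi'\,d\xi''\qquad\text{on }\ -\delta<\xi<0,\quad\xi',\xi''\in(|\xi|,1).
\]
It gives the pair $(\xi,\xi')$ the load $\lambda(\xi)/(1+\xi)\le1$ when $\xi'>|\xi|$. Its load on $[T_1,\infty)^2$ is at most $\delta/(1-\delta)\le1/4$. By Lemma~\ref{complete}, we can add a measure on $[T_1,\infty)^3$ that raises the latter load to $1$. Let $\tau_2$ be the sum of the two measures. At a point $\xi<0$ we get $q=p\lambda(\xi)$. At a point $\xi'\ge0$ we get $q\le p(1+\xi')\le p\lambda(\xi')$. This proves \eqref{q}.

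\medskip
\textit{Step 3.} By Steps 1 and 2, $\ell_1+\ell_2\le1$. Let
\[
\tau_3=(1-\ell_1-\ell_2)(x,y)\,\mathbf 1(x>y>A)\,dF(x)\,dF(y)\,\pi(dz).
\]
The total load on $(A,\infty)^2$ is now $1$. If $y<b(x)$, then $x<T_0$ and the triple satisfies (a). If $y>b(x)$, then $L\ge t$ by (P3), because $z>z_0$. Moreover $y<T_1$ by Step 2, and $z<m_1<m(T_1)$. The triple therefore satisfies (b) or (c).

The measure $\tau_3$ puts no load on $(0,A]^2$. For $x>A$ we have $\ell_3(x,w)\,dF(w)\le\bF(A)\pi(dw)$ on $(0,A]$. By (P1), the unused measure
\[
\nu_x(dw)=(1-\ell_1-\ell_2-\ell_3)(x,w)\,dF(w),\qquad x>A,
\]
is carried by $(0,A]$ and satisfies $\theta\pi/2\le\nu_x\le F$.

\medskip
\textit{Step 4.} Let $\nu_x^+$ and $\nu_x^-$ be the parts of $\nu_x$ above and below $b(x)$, with masses $a_x^+$ and $a_x^-\ge\theta/2$. If $b(x)\ge A$, then $x<T_0$ and $a_x^+=0$.

Suppose that $b(x)<A$, so that $x>t-sA$. The two smaller entries of a triple of $\tau_1$ are at most $\max\{A,t/(1+c_2)\}$. By \eqref{big1}, $x$ can occur in such a triple only as the largest entry. Hence every triple of $\tau_1$ or $\tau_3$ containing $x$ has one further entry above $b(x)$ and one below it. In a triple of $\tau_2$, both further entries are above $b(x)$. It follows that
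\[
a_x^+-a_x^-=\int\operatorname{sign}(w-b(x))\,(1-\ell_1-\ell_2-\ell_3)(x,w)\,dF(w)=\Delta(x)-q(x).
\]
By \eqref{q}, we conclude that $a_x^+-a_x^-$ is negative on $(A,T_0)$, zero on $[T_0,T_1)$ and non-negative on $[T_1,\infty)$.

Let $\nu_x^*=\nu_x^-$ for $x<T_1$ and $\nu_x^*=\nu_x^+$ otherwise. Its mass is $a_x=\max(a_x^+,a_x^-)\ge\theta/2$. Define
\[
\tau_4=\mathbf 1(x>A)\,dF(x)\left[\frac{\nu_x^+\otimes\nu_x^-}{a_x}+\frac{|a_x^+-a_x^-|}{2a_x^2}\,\nu_x^*\otimes\nu_x^*\right].
\]
The two marginals of the bracket add up to $\nu_x$. Every pair with an entry above $A$ therefore now has total load $1$. The bracket plus its transpose is at most $\nu_x\otimes\nu_x/a_x$, so $\ell_4\le2\bF(A)/\theta\le1/8$ on $(0,A]^2$.

The triples from the first term have $L\ge t$ by (P3) and (P4), and they satisfy (b) or (c). The second term vanishes for $T_0\le x<T_1$. Its triples satisfy (a) when $x<T_0$. When $x\ge T_1$, they have $L\ge x+sb(x)\ge t$ and satisfy (c).

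\medskip
\textit{Step 5.} The load placed on $(0,A]^2$ so far is $\ell_1+\ell_4\le1/4$. Lemma~\ref{complete} gives a measure $\tau_5$ on $(0,A]^3$ that raises it to $1$. All triples of distinct points of $(0,A]$ satisfy (a), so $\tau$ has the required properties. \QED

\proofof{Corollary \ref{C1}}
On $[T_0,\infty)$ the integrand in \eqref{M} lies between $3-6u$ and $3$. Since $T_0=t-2m_0$, this range contributes $(3+o(1))\bF(t)$. The remaining range contributes
\[
6\int_{t/3}^{T_0}v\,dF-3\bF(t/3)^2+3\bF(T_0)^2 .
\]
With $\phi(w)=w^\beta+((1-w)/2)^\beta$, we have
\[
\int_{t/3}^{T_0}v\,dF=\beta t^\beta\int_{1/3}^{T_0/t}w^{\beta-1}e^{-t^\beta\phi(w)}\,dw .
\]
The function $\phi$ is strictly concave, has its maximum at some $w_*\in(1/3,1)$, and satisfies $\phi'(1/3)=\beta3^{1-\beta}/2$. By Laplace's method at the endpoint $1/3$, the part with $w\le w_*$ is asymptotic to $2\bF(t/3)^2$. On $[w_*,1]$ we have $\phi(w)\ge1+c(1-w)^\beta$ for some $c>0$, so the other part is $O(t^{\beta-1}\bF(t))$. Adding the contributions gives the formula. The three limits follow by comparing $2\cdot3^{-\beta}$ with $1$. \QED

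\proofof{Theorem \ref{T2}}
i) We always have $\sum_{i\le n}C_iY_{i,n}\le\sum_{i\le r}\widehat C_iY_{i,n}$. So whenever the event defining $e_{\mathbf Y}(t)$ occurs, the event defining $D_r(t)$ occurs for the $r$ largest risks. Sum over the $\binom nr$ possible index sets.

ii) Let $\mathbf U$ have the law $\mu$ of Lemma~\ref{copula} and be independent of $\Theta$. Put $Y_i=F_\Theta^{\leftarrow}(U_i)$, where $F_\Theta^{\leftarrow}$ is the quantile function. This is an $r$-copy, and it is independent of $\bC$ if $F_\Theta$ is.

If $\mathbf U$ had law $Q$ instead, then $(\bC,Y_1,\ldots,Y_r)$ would have the law of $(\bC,X_1,\ldots,X_r)$, and all other $Y_i$ would lie in $[Y_{r,r},Y_{1,r}]$. This would give $Y_{1,n}=Y_{1,r}$ and $Y_{i,n}\ge Y_{\min(i,r),r}$ for all $i$. The event defining $e_{\mathbf Y}(t)$ would then have probability at least $D_r(t)$. Since $\mu\ge\varepsilon_{n,r}Q$, claim ii) follows.

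Finally, for every $r$-copy the ratio $\Pr(C_1Y_{1,n}>t)/\Pr(C_1X_1>t)$ lies in $[1,n]$. Hence \eqref{obj} is equivalent to $e_{\mathbf Y}(t)=o(\Pr(C_1X_1>t))$, and i) and ii) give the criterion. \QED

\proofof{Theorem \ref{T3}}
The portfolios in question are $r$-copies of the iid Weibull model with $\Theta=\bC$, and the copy from Theorem~\ref{T2} ii) is one of them. We estimate $D_r$ in that model. Note that $\log\Pr(C_1X_1>t)\sim-t^\beta$, because $C_1$ has upper endpoint $1$.

By the representation of R\'enyi (1953), $X_{i,r}^\beta=\sum_{j=i}^rE_j/j$ with iid standard Exponential variables $E_j$. Put $\widehat L=\sum_{i\le r}\widehat C_iX_{i,r}$ and $S=E_2+\cdots+E_r$. Minkowski's inequality with exponent $1/\beta$ and weights $\widehat C_i$ gives
\begin{equation}\label{mink}
\widehat L^\beta\le\sum_{j=1}^r(\widehat C_1+\cdots+\widehat C_j)^\beta\frac{E_j}j\le C_1^\beta E_1+KS .
\end{equation}

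i) Choose $\gamma\in(K,1)$. The event $C_1^\beta<\gamma$ contributes to $D_r(t)$ at most $\Pr(\gamma(E_1+S)>t^\beta)=o(\Pr(C_1X_1>t))$.

On $C_1^\beta\ge\gamma$, condition on $\bC$ and $E_2,\ldots,E_r$, which determine $X_{2,r}$. Use \eqref{mink} and the inequality $\widehat L\le C_1X_{1,r}+w_rX_{2,r}$. They show that the conditional probability of $C_1X_{1,r}\le t<\widehat L$ is at most $\bF(t/C_1)R_t$, where
\[
R_t=\min\left\{e^{KS/\gamma},\ \ e^{X_{2,r}^\beta}\sup_{x\ge t}\Big(\frac{\bF(x-\gamma^{-1/\beta}w_rX_{2,r})}{\bF(x)}-1\Big)\right\}.
\]
The variable $R_t$ is independent of $\bC$. The first term in the minimum is integrable, and the second tends to $0$ because $\beta<1$. Dominated convergence gives \eqref{crit}, and hence \eqref{obj}. Since $\Pr(C_1X_1>t,C_1X_2>t)\le\bF(t)\Pr(C_1X_1>t)$, Bonferroni's inequalities give the second assertion.

ii) By \eqref{mink}, $D_r(t)\le\Pr(K(E_1+S)>t^\beta)=\exp\{-(1+o(1))t^\beta/K\}$. Conversely, let $j$ attain the maximum defining $K$, and let $1<w<w_j$. Then
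\begin{equation}\label{low}
D_r(t)\ge\Pr(\widehat C_1+\cdots+\widehat C_j\ge w)\,\big(\bF(t/w)-\bF(t)\big)^jF(t)^{r-j}.
\end{equation}
The logarithm of the right-hand side is asymptotic to $-jt^\beta/w^\beta$. Letting $w\uparrow w_j$ gives $\log D_r(t)\sim-t^\beta/K$. Now apply both bounds of Theorem~\ref{T2}, together with $\Pr(C_1Y_{1,n}>t)\le n\bF(t)$.

iii) For constant weights, \eqref{low} also holds with $w=w_j$. If $K=1$, its right-hand side is asymptotic to $\bF(t)$, so \eqref{crit} fails.

For the sum we have $w_j=j$ for $j<r$ and $w_r=n$. Hence $K<1$ if and only if $n^\beta<r$. \QED

\proofof{Theorem \ref{T4}}
The portfolios are $2$-copies of the model $\log X_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i$, where the $Z_i$ are iid standard Gaussian variables independent of $\bC$, and $\Theta=(\bC,Z_0)$. The copy from Theorem~\ref{T2} ii) is one of these portfolios.

Put $T=\log t$ and $P(t)=\Pr(C_1X_1>t)$, and let $F$ be the standard Log-Normal df. Since $\Pr(C_1>1/2)\bF(2t)\le P(t)\le\bF(t)$, we have $\log P(t)\sim-T^2/2$. Call a quantity \textit{negligible} if it is $O(t^{-N}P(t))$ for every $N$.

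i) Choose $\delta>0$ with $\alpha+2\delta<1-\eta$. The variance of $\log X_1+\log X_2$ is $4\eta^2$, so
\[
\Pr\big(X_{2,2}>t^{\eta+\delta}\big)\le\exp\{-(\eta+\delta)^2T^2/(2\eta^2)\},
\]
which is negligible. By Bonferroni's inequalities, $\Pr(C_1Y_{1,n}>t)\sim nP(t)$ uniformly over the copies. Since $nt^{\eta+\delta}\le t/2$ for large $t$, symmetry also shows that, up to a negligible term,
\[
D_2(t)\le2\Pr\big(\max\{t/2,\ t-nX_2\}<C_1X_1\le t\big).
\]
Write $\log X_2=\rho\log X_1+Z$, where $Z$ is centred Gaussian with variance at most $1$ and is independent of $(C_1,X_1)$. The part of the last event with $C_1<t^{-\delta}$ has probability at most $\bF(t^{1+\delta}/2)$. The part with $Z>\delta T$ has probability at most $\bF(t/2)e^{-\delta^2T^2/2}$. Both are negligible.

On the remaining part, $X_1\le t^{1+\delta}$ and $nX_2\le h:=nt^{\rho+2\delta}$. Note that $nhT/t\to0$, because $2\alpha+4\delta<2(1-\eta)\le2(1-\eta^2)=1-\rho$. The Gaussian hazard rate is $O(T)$ below $(1+\delta)T$. Hence, uniformly in $t^{-\delta}\le c\le1$,
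\[
\bF\big((t-h)/c\big)-\bF(t/c)=O(hT/t)\,\bF(t/c).
\]
Integrating over $C_1$ gives $D_2(t)=o(P(t)/n)$. By Theorem~\ref{T2} i), $e_{\mathbf Y}(t)=o(nP(t))$ uniformly, as required.

ii) Choose $a$ with $\max(1-\alpha,0)<a<\eta$. By the law of large numbers, $(C_2+\cdots+C_n)t^a>t$ with probability tending to $1$. For large $t$, the formula for the bivariate Gaussian density therefore gives
\[
D_2(t)\ge\tfrac12\Pr\big(X_1,X_2\in(t^a,2t^a)\big)=\exp\{-(1+o(1))a^2T^2/(2\eta^2)\}.
\]
For the copy in Theorem~\ref{T2} ii), the ratio in question is at least $D_2(t)/(2n^4P(t))$. As $a<\eta$, this exceeds $e^{cT^2}$ for some $c>0$ and all large $t$. \QED

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Asimit, A.V., Hashorva, E. and Kortschak, D. (2014). Tail asymptotics of randomly weighted large risks. arXiv:1405.0593.

Embrechts, P. and Puccetti, G. (2010). Bounds for the sum of dependent risks having overlapping marginals. \textit{J. Multivariate Anal.} 101, 177--190.

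Foss, S. and Richards, A. (2010). On sums of conditionally independent subexponential random variables. \textit{Math. Oper. Res.} 35, 102--119.

Geluk, J. and Tang, Q. (2009). Asymptotic tail probabilities of sums of dependent subexponential random variables. \textit{J. Theoret. Probab.} 22, 871--882.

Gladkov, N.A., Kolesnikov, A.V. and Zimin, A.P. (2020). The multistochastic Monge--Kantorovich problem. arXiv:2008.07926.

Hashorva, E. and Li, J. (2014). Tail behaviour of weighted sums of order statistics of dependent risks. arXiv:1408.1296.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.} 19, 293--325.

Makarov, G.D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \textit{Theory Probab. Appl.} 26, 803--806.

Mitra, A. and Resnick, S.I. (2009). Aggregation of rapidly varying risks and asymptotic independence. \textit{Adv. Appl. Probab.} 41, 797--828.

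Ramachandra, A.K. and Natarajan, K. (2020). Tight probability bounds with pairwise independence. arXiv:2006.00516.

R\'enyi, A. (1953). On the theory of order statistics. \textit{Acta Math. Acad. Sci. Hungar.} 4, 191--231.

R\"uschendorf, L. (1982). Random variables with maximum sums. \textit{Adv. Appl. Probab.} 14, 623--632.

Wang, R., Peng, L. and Yang, J. (2013). Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. \textit{Finance Stoch.} 17, 395--417.

\textit{Same pairwise distributions, different portfolio tail risk: bounding Expected Shortfall and valuing complete observations under log-concavity.} Preprint, arXiv:2612.45625.

\endgroup

\end{document}
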